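# Which Spectral Activations Minimize the Nuclear Norm? A Sharp Criterion for Arbitrary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a matrix factorization was conjectured to select the interpolant of least nuclear norm as the initial scale vanishes. This is true for commuting measurements and false in general. Spectral Neural Networks (SNNs), which apply an activation $\gamma$ to singular values, share this bias for aligned measurements, and their non-commuting case was left open. We show that the activation decides whether the conjecture holds. Consider an SNN with randomly initialized rank-one neurons, a concave tame activation and a vanishing output scale. Unregularized gradient flow minimizes the nuclear norm for *every* set of measurements if and only if $\gamma$ is unbounded and grows more slowly than every power of the logarithm. For such activations, width $\min\{d_1,d_2\}+1$ suffices, and the entire trajectory follows the nuclear norm regularization path. For every other activation in the class, two measurements of a $2\times3$ matrix give a counterexample.

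## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer chooses among them. This *implicit bias* is a leading explanation of why such models generalize [2]. It is best understood for diagonal linear networks. There, small initialization selects the interpolant of least $\ell_1$ norm [3], and the time average of the trajectory follows the lasso path under a monotonicity assumption [4].

Matrix sensing is the standard next example. Gunasekar et al. [5] conjectured that gradient flow on a factorization, started near zero, selects the interpolant of least nuclear norm. They proved this for commuting measurements, and [6] extended the result to deeper factorizations. Recovery of a low-rank target is known under restricted isometry [7, 8]. For general measurements, Razin and Cohen [9] exhibited diverging norms, and Li, Luo and Lyu [10] refuted the conjecture.

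Other positive results change the training. Mirror descent with a suitable spectral potential handles arbitrary measurements [11]. Every mirror flow is also a gradient flow in some parameterization, obtained from Nash's embedding theorem [12]. In both cases the regularizer is an input to the construction. Label noise yields recovery from Gaussian measurements [13]. Weight normalization strengthens the bias of vector models [14, 15], and [14] reports experiments on matrix sensing.

Chu, Dong, Ghosh, Lam and Mukherjee [1] introduced the SNN parameterization $X=\sum_k\alpha_k\Gamma(U_kV_k^\top)$, in which $\Gamma$ applies a scalar activation $\gamma$ to singular values. They proved nuclear norm minimization when all measurements share their singular vectors, and they asked about non-commuting measurements. In their theorem the limiting regularizer is the same for every $\gamma$, including the identity. This leaves open whether the non-linearity can do anything that matrix factorization cannot.

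In this paper we show that it can. We take rank-one neurons and a fixed output scale $\varepsilon$, so that $X=\varepsilon\sum_k\Gamma(u_kv_k^\top)$, and let $\varepsilon\to0$. For $\gamma(z)=z$ this is matrix factorization from vanishing random initialization. For concave tame activations we prove the following.

> Gradient flow selects a minimum nuclear norm interpolant for all measurements if and only if $\gamma(z)\to\infty$ and $\gamma(z)=o((\log z)^\delta)$ for every $\delta>0$.

Thus the conjecture fails for $z$ and for $\operatorname{arcsinh}z$, and it holds for $\operatorname{arcsinh}(\operatorname{arcsinh}z)$. The positive half, Theorem 3.1, needs no commutativity, isometry, incoherence, low rank or genericity of the data. The negative half is Theorem 4.1. Section 5 transfers the positive result to the fully trained model of [1]. It also shows that the initialization used in [1] fails for every activation once the measurements are not aligned.

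The proof does not use mirror flow. The directions of the neurons move quickly while their sizes grow slowly, a separation also exploited in [14, 15]. This alone is insufficient. A trajectory that has contracted onto a minimum stays there long after the minimum has become a saddle, a phenomenon known as delayed loss of stability [16, 17]. Our growth condition makes this delay negligible. The main technical step is a lemma on time-dependent gradient flows, built on Kurdyka's construction of desingularizing functions [18]. Tame geometry was used earlier in the study of implicit bias in [19].

## 2 Matrix Sensing with Rank-One Spectral Neurons

### 2.1 Matrix sensing

Let $2\le d_1\le d_2$, and write $|\cdot|$ for the Euclidean norm. Let $A_1,\dots,A_m\in\mathbb R^{d_1\times d_2}$ be arbitrary, with labels $y_i=\langle A_i,X^\star\rangle$ that are not all zero. Put $\mathcal A(X)=m^{-1/2}(\langle A_i,X\rangle)_i$ and
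$$\ell(X)=\tfrac12|\mathcal A(X-X^\star)|^2,\qquad R^\star=\min_{\ell(X)=0}\|X\|_*,\qquad \ell^\star(R)=\min_{\|X\|_*\le R}\ell(X).$$
The minimizers in the last problem form the *regularization path*. The function $\ell^\star$ is non-increasing and Lipschitz, and it is positive exactly for $R<R^\star$. Noisy labels reduce to this setting, since projecting them onto the attainable labels changes the squared loss by a constant.

Throughout, $c$ and $C$ denote positive constants independent of $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Reparameterization and activations

The parameters are $w=(u_k,v_k)_{k\le K}$, with $u_k\in\mathbb R^{d_1}$ and $v_k\in\mathbb R^{d_2}$. We set
$$X=\varepsilon\sum_{k=1}^K\Gamma(u_kv_k^\top)=\varepsilon\sum_{k=1}^K\frac{\gamma(|u_k||v_k|)}{|u_k||v_k|}\,u_kv_k^\top,\qquad L(w)=\ell(X).\tag{2.1}$$
We call $\gamma$ *admissible* if it satisfies the following conditions.

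- **(A1)** It is odd and real analytic, with $\gamma'(0)=1$ and $\gamma'>0$.
- **(A2)** It is concave on $[0,\infty)$.
- **(A3)** It is *tame*, meaning definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

Condition (A1) is the hypothesis of [1], and it makes $L$ analytic. The identity, $\tanh$, $\arctan$, $\operatorname{arcsinh}$ and their compositions are admissible. We call $\gamma$ *slow* if it is unbounded and $\gamma(z)=o((\log z)^\delta)$ for every $\delta>0$.

We use the following standard facts. See [20, 21] for (T1)–(T3) and [22, 23] for (Ł).

- **(T1)** Tameness is preserved by first-order definitions, and hence by composition, differentiation and infima. A point can be chosen tamely from each member of a tame family of non-empty sets.
- **(T2)** The members of a tame family of subsets of $\mathbb R$ have boundedly many components. The members of a tame family of univariate functions are piecewise $C^1$ and monotone, with boundedly many pieces. In particular, tame functions have limits in $[-\infty,\infty]$ at infinity, and $\int|f'|$ is uniformly bounded over a uniformly bounded tame family.
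- **(T3)** A tame function is $C^1$ off a closed tame set of smaller dimension. A bounded tame function $f(\sigma,\omega)$, with $\sigma\in\mathbb R$, that is continuous in $\omega$ is jointly continuous off finitely many values of $\sigma$ [20, Ch. 6, §2].
- **(Ł)** If $F\ge0$ is analytic, then on each compact set there are $c,\ell_0>0$ and $\nu\in(0,1)$ such that $|\nabla F|\ge cF^\nu$ wherever $F\le\ell_0$. Bounded gradient trajectories of analytic functions converge to critical points.

Three functions describe the growth of $\gamma$:
$$\phi(\rho)=\gamma(e^\rho),\qquad \chi(z)=\frac{z\gamma'(z)}{\gamma(z)}\in(0,1],\qquad s(z)=\int_1^z\frac{dx}{x\gamma'(x)}.$$
Since $\gamma'\le1$, we have $s(z)\to\infty$.

**Lemma 2.1.** *Let $\gamma$ be admissible and unbounded. There is $z_\gamma\ge2$ such that the following hold for $z,z',e^\rho\ge z_\gamma$.*

*(i) If $s(z')\le Bs(z)$ with $B\ge1$, then $\gamma'(z)\le B^3\gamma'(z')$. If also $\chi\to0$ at infinity, then $z'\le B^6z$.*

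*(ii) If $\gamma$ is slow, then $\rho\phi'/\phi\to0$, so $\chi\to0$. Moreover $\phi'$ decreases to $0$, and $|\phi''|\le\phi'\le1$.*

*(iii) If $\gamma$ is not slow, then $|d\log\chi/d\log\gamma|$ is bounded.*

*Proof.* In this proof, primes on functions other than $\gamma$ denote $d/d\rho$. Note that $\chi(e^\rho)=\phi'/\phi$. By (T2) and l'Hôpital's rule,
$$\lim\frac{\phi''}{\phi'}=\lim\chi,\qquad \lim\frac{\rho\phi'}{\phi}=\lim\frac{\log\phi}{\log\rho}.$$
The second limit vanishes exactly when $\gamma$ is slow. In that case $\phi'=o(\phi/\rho)\to0$, and (ii) follows.

If $\gamma$ is not slow, then $0<1/\chi=O(\rho)$. So $(1/\chi)'=-d\log\chi/d\log\gamma$ has a finite limit, which gives (iii).

For (i), put $h=1/\gamma'(e^\rho)=s'$ and $j=h'/h=1-\phi''/\phi'\ge0$. If $j$ vanishes eventually, the claim is immediate. Otherwise $1/j$ is eventually positive, so $\lim(1/j)'\ge0$. Then $(h/j)'\ge h/2$, and hence $h/j\ge s/3$, for large $\rho$. This says $d\log h/d\log s\le3$, which is the first claim. If $\chi\to0$, then $j\ge1/2$ eventually, which gives the second. ∎

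### 2.3 Training dynamics

We run the gradient flow $\dot w=-\nabla L(w)$. The initial point is random, with a bounded density that does not depend on $\varepsilon$, such as the standard Gaussian. The flow is global because $\int|\dot w|^2dt\le L(0)$.

Write $u_k=a_kp_k$ and $v_k=b_kq_k$, with $a_k,b_k\ge0$ and unit vectors $p_k,q_k$. Set
$$z_k=a_kb_k,\qquad \mu_k=\varepsilon\gamma(z_k),\qquad G=-\nabla\ell(X),\qquad g_k=p_k^\top Gq_k.$$
Then $X=\sum_k\mu_kp_kq_k^\top$, and we call $\mu_k$ the *mass* of neuron $k$. The chain rule gives
$$\begin{aligned}\dot a_k&=\varepsilon\gamma'(z_k)b_kg_k,&\dot p_k&=\frac{\mu_k}{a_k^2}(Gq_k-g_kp_k),\\ \dot b_k&=\varepsilon\gamma'(z_k)a_kg_k,&\dot q_k&=\frac{\mu_k}{b_k^2}(G^\top p_k-g_kq_k).\end{aligned}\tag{2.2}$$
The imbalance $a_k^2-b_k^2$ is conserved. Call a neuron *large* if $z_k\ge\max\{z_\gamma,|a_k^2-b_k^2|\}$. A large neuron satisfies
$$\frac{a_k^2}{z_k},\frac{b_k^2}{z_k}\in[\tfrac12,2],\qquad \frac d{dt}s(z_k)=\varepsilon\,\frac{a_k^2+b_k^2}{z_k}\,g_k,\qquad \frac{a_k^2+b_k^2}{z_k}\in[2,3].\tag{2.3}$$

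At first, the neurons respond only to $G_0=-\nabla\ell(0)\neq0$.

**Lemma 2.2.** *Let $\gamma$ be admissible and unbounded. Let $\lambda>0$ be smaller than every positive singular value of $G_0$.*

*(i) There are compact sets $\Omega$ of initial points, of probability arbitrarily close to $1$, each with a number $T$ such that the following hold uniformly on $\Omega$ for small $\varepsilon$. We have $|a_k^2-b_k^2|\asymp1$, and $|w|\le C$ up to time $t_0=T/\varepsilon$. At time $t_0$,*
$$\text{every neuron is large and }\ p_k^\top G_0q_k>\lambda.\tag{2.4}$$
*The law of $w(t_0)$, restricted to $w(0)\in\Omega$, has density at most $C$.*

*(ii) There is $\zeta_0=\zeta_0(G_0,\lambda)\in(0,\lambda/2]$ such that (2.4) persists as long as some positive multiple of $G$ is within $\zeta_0$ of $G_0$ in operator norm.*

*Proof.* (i) In the time variable $\varepsilon t$, the vector field converges in $C^1_{\rm loc}$ to $K$ independent copies of gradient ascent on $h(u,v)=\gamma(z)g$, where $g=p^\top G_0q$. This limiting field has linear growth, so its flow is global.

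Suppose $h\le0$ along a whole limiting trajectory. Then $a^2+b^2$ is non-increasing, so by (Ł) the trajectory converges to a critical point. There $\langle\nabla_uh,u\rangle=\gamma'(z)u^\top G_0v=0$, which forces $G_0v=0$ and $G_0^\top u=0$. The Hessian is therefore a positive multiple of the indefinite form $(u',v')\mapsto u'^\top G_0v'$. By the center-stable manifold theorem, the points that converge to critical points with an unstable direction form a null set [24, 25].

Hence almost surely $h>0$ at some time. From then on $g$ is non-decreasing and $z$ increases to infinity. Once the neuron is large, (2.2) gives $dg/d\log z\ge c|\nabla_{p,q}g|^2$. So $\lim g$ is a positive critical value of $p^\top G_0q$, that is, a singular value of $G_0$. It therefore exceeds $\lambda$.

Thus almost surely the imbalances are non-zero and (2.4) holds, with strict inequalities, at all late times. Choose $T$ large and $\Omega$ compact accordingly. The claims follow from $C^1$ dependence of flows on the vector field.

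(ii) Since $\zeta_0\le\lambda/2$, we have $g_k>0$, so $z_k$ increases. The gradient of $p^\top G_0q$ does not vanish on the compact set $\{p^\top G_0q=\lambda\}$. By (2.2) and (2.3), the time derivative of $p_k^\top G_0q_k$ is positive on this set when $\zeta_0$ is small. ∎

## 3 Analysis for Arbitrary Measurements

In this section $\gamma$ is admissible and slow, and $K>d_1$. Let $\theta=(p_k,q_k)_k$, a point of a product of spheres, and define
$$F(\boldsymbol\mu,\theta)=\ell\Big(\sum_k\mu_kp_kq_k^\top\Big),\qquad F_\mu(\theta)=F((\mu,\dots,\mu),\theta).$$
The *gap* $E(\mu,\theta)=F_\mu(\theta)-\ell^\star(K\mu)$ is non-negative.

The masses will turn out to be almost equal, so we first study $F_\mu$. Write $\bar g_k(\mu,\theta)$ for the value of $g_k$ when all masses equal $\mu$. The use of linear dependence in the next lemma follows the analysis of the frame potential in [26].

**Lemma 3.1.** *Let $0<K\mu<R^\star$.*

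*(i) For all $\theta$ and $k$, we have $\bar g_k\ge\ell^\star(K\mu)/R^\star-E/\mu-\|\mathcal A\|\sqrt{2E}$.*

*(ii) Let $\theta$ be a critical point of $F_\mu$ with $E>0$ and all $\bar g_k>0$. Then the Hessian of $F_\mu$ at $\theta$ has a negative eigenvalue.*

*Proof.* (i) Let $X=\mu\sum_kp_kq_k^\top$. Let $X_R$ minimize $\ell$ on the ball of radius $R=K\mu$, and put $G_R=-\nabla\ell(X_R)$. Optimality gives $\langle G_R,X_R\rangle=R\|G_R\|_{\rm op}$. Expanding $\ell$ at $X_R$, we get
$$E=\mu\sum_k\big(\|G_R\|_{\rm op}-p_k^\top G_Rq_k\big)+\tfrac12|\mathcal A(X-X_R)|^2.$$
Every term is non-negative. Hence $p_k^\top G_Rq_k\ge\|G_R\|_{\rm op}-E/\mu$ and $\|G-G_R\|_{\rm op}\le\|\mathcal A\|\sqrt{2E}$. Convexity, applied between $X_R$ and a minimum norm interpolant, gives $\ell^\star(R)\le R^\star\|G_R\|_{\rm op}$. These three bounds prove (i).

(ii) Criticality means $Gq_k=\bar g_kp_k$ and $G^\top p_k=\bar g_kq_k$. Put $g_*=\|G\|_{\rm op}$. If every $\bar g_k$ equalled $g_*$, then $X$ would maximize $\langle G,\cdot\rangle$ on the ball, and $E$ would vanish. So $\bar g_j<g_*$ for some $j$.

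Consider tangent directions $(p_k',q_k')$ with $\sum_k(p_k'q_k^\top+p_kq_k'^\top)=0$. On such a direction the Hessian equals
$$-\mu\sum_k\big[2p_k'^\top Gq_k'-\bar g_k(|p_k'|^2+|q_k'|^2)\big].\tag{3.1}$$
Group the neurons by the value of $\bar g_k$. Different groups lie in orthogonal singular subspaces of $G$. Since $K>d_1$, the vectors $p_k$ in some group $J$ are linearly dependent. Let $g$ be the value of this group. Below, unspecified components of a direction are zero.

Suppose $g<g_*$. Take a unit vector $(c_k)_{k\in J}$ with $\sum c_kp_k=0$. Applying $G^\top$ gives $\sum c_kq_k=0$. Let $(\bar p,\bar q)$ be a top singular pair of $G$, and set $(p_k',q_k')=c_k(\bar p,\bar q)$ for $k\in J$. The constraint holds, and (3.1) equals $-2\mu(g_*-g)<0$.

Suppose $g=g_*$. The Gram matrix of $(p_k)_{k\in J}$ is singular and has unit diagonal, so it has an eigenvalue above $1$. Take a corresponding unit eigenvector $(c_k)$, and put $(\bar p,\bar q)=\sum_Jc_k(p_k,q_k)$. Then $G\bar q=g_*\bar p$ and $|\bar p|=|\bar q|>1$. Set $(p_j',q_j')=(\bar p,\bar q)$, and $(p_k',q_k')=-c_k(p_j,q_j)$ for $k\in J$. The constraint holds, and (3.1) equals $-2\mu(g_*-\bar g_j)(|\bar p|^2-1)<0$. ∎

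Negative curvature alone does not force escape. A trajectory could drift along a set of saddles while the unstable direction keeps changing. The next lemma shows that a tame time-dependent gradient flow must pause. It assumes no bound on the potential or on its time derivative.

**Lemma 3.2.** *Let $S$ be a Euclidean unit sphere of positive dimension. Let $f_\varepsilon(\sigma,\omega)$ be jointly tame in $(\varepsilon,\sigma,\omega)$ and $C^1$ on $\mathbb R\times S$. Given $\beta_0\ge1$ and $\Lambda,\zeta>0$, there is $\Lambda'$, independent of $\varepsilon$, with the following property. Suppose a $C^1$ curve satisfies*
$$\omega'(\sigma)=-\beta(\sigma)\nabla_\omega f_\varepsilon(\sigma,\omega(\sigma)),\qquad \beta(\sigma)\in[1/\beta_0,\beta_0],$$
*on an interval of length $\Lambda'$. Then $\int|\omega'|\,d\sigma\le\zeta$ on some subinterval of length $\Lambda$.*

*Proof.* All constructions below are tame in $\varepsilon$, which we suppress. Gradients are taken in $\omega$.

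*Step 1: a bounded Lyapunov function.* For each value $l$ of $f(\sigma,\cdot)$, choose tamely a point $x(\sigma,l)$ that minimizes $|\nabla f|$ on the level set. Differentiating $f(\sigma,x(\sigma,l))=l$ shows that, for all but finitely many $l$, we have $\|\partial_lx\|_1|\nabla f|\ge1$ on the whole level set. Define
$$\Psi(\sigma,\omega)=\int_{\min f(\sigma,\cdot)}^{f(\sigma,\omega)}\min\{1,\|\partial_lx(\sigma,l)\|_1\}\,dl.$$
By (T2), the range of $l$ splits into boundedly many intervals with tame endpoints. On each of them the integrand is either $1$ or a fixed signed sum $\sum_i\pm\partial_lx_i$. So $\Psi$ is tame, and $0\le\Psi\le B$ for a constant $B$. It is Lipschitz in $\omega$ for each $\sigma$. Almost everywhere, $\nabla\Psi$ is a non-negative multiple of $\nabla f$, and
$$\min\{1,|\nabla f|\}\le|\nabla\Psi|\le|\nabla f|.\tag{3.2}$$

*Step 2: $\Psi$ varies slowly at most times.* Fix $0<\kappa\le1/(2\beta_0)$. Call $\sigma$ *bad* if there is $\omega$ such that $\Psi$ is $C^1$ near $(\sigma,\omega)$ and
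$$|\partial_\sigma\Psi|>\kappa^2(1+|\nabla\Psi|)\quad\text{at }(\sigma,\omega).$$
Choose such a point $\tilde\omega(\sigma)$ tamely. By the chain rule, at all but finitely many bad $\sigma$,
$$\Big|\frac d{d\sigma}\Psi(\sigma,\tilde\omega(\sigma))\Big|+|\tilde\omega'(\sigma)|>\kappa^2.$$
The functions differentiated here are uniformly bounded and tame. By (T2), the bad set has measure at most $C/\kappa^2$ and boundedly many components. Add to it the values of $\sigma$ at which $\Psi$ is not jointly continuous. By (T3) and (T2), there are boundedly many of these. Hence, for $\Lambda'$ large, our interval contains an interval $I$ of any prescribed length that has no bad values.

*Step 3: integration.* On $I\times S$, the function $\Psi$ is continuous and has locally bounded derivative off a tame set of smaller dimension. It is therefore locally Lipschitz. Almost everywhere on $I\times S$, and for all $\beta\in[1/\beta_0,\beta_0]$,
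$$\partial_\sigma\Psi-\beta\langle\nabla\Psi,\nabla f\rangle\le\kappa^2+|\nabla\Psi|\Big(\kappa^2-\frac{|\nabla f|}{\beta_0}\Big)\le3\kappa^2-\frac{\kappa}{2\beta_0}|\nabla f|.$$
The last step follows from (3.2), treating $|\nabla f|\ge\kappa$ and $|\nabla f|<\kappa$ separately.

Since $\nabla f$ is continuous, mollifying $\Psi$ in local charts shows that the outer inequality can be integrated along our curve. If $|I|\ge B/\kappa^2$, we obtain $\int_I|\omega'|\le8\beta_0^2\kappa|I|$. Choose $\kappa$ with $8\beta_0^2\kappa\Lambda\le\zeta$, and let $|I|$ be a multiple of $\Lambda$. One of the consecutive subintervals of length $\Lambda$ then has the required property. ∎

We return to the training dynamics. Fix $\Omega$ and $t_0$ from Lemma 2.2, together with $R_1\in(0,R^\star)$ and $c_0>0$. Put
$$Z=|w|^2,\qquad \rho=\log Z,\qquad \mu=\varepsilon\gamma(Z).$$
A trajectory from $\Omega$ is *regular up to time $t$* if $K\mu\le R_1$ and $\min_kg_k\ge c_0$ on $[t_0,t]$.

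During a regular period all $z_k$ increase and $g_k\asymp1$. By (2.3), the numbers $s(z_k)$ are comparable to one another. Lemma 2.1 then gives
$$a_k^2\asymp b_k^2\asymp Z,\qquad 0\le\mu-\mu_k\le C\varepsilon.\tag{3.3}$$

Introduce the *fast time* $\tau=\int_{t_0}^tdt/Z$ and the coordinates $r=(\log a_k,\log b_k)_k$. Equations (2.2) become the autonomous system
$$\frac{d\theta}{d\tau}=-D(r)\nabla_\theta F(\boldsymbol\mu,\theta),\qquad \frac d{d\tau}(\log a_k,\log b_k)=\varepsilon\phi'(\log z_k)\,g_k\Big(\frac Z{a_k^2},\frac Z{b_k^2}\Big).\tag{3.4}$$
Here $D(r)$ multiplies the blocks $p_k$ and $q_k$ by $Z/a_k^2$ and $Z/b_k^2$. During a regular period these factors lie in $[1,C]$, and
$$\frac{d\rho}{d\tau}=4\varepsilon\sum_k\phi'(\log z_k)g_k\asymp\varepsilon\phi'(\rho),\qquad -\frac{dL}{d\tau}\ge|\nabla_\theta F|^2.\tag{3.5}$$

We now bound the delay at a saddle by a constant multiple of the elapsed fast time. The proof combines a classical invariant cone argument with Liouville's formula.

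**Lemma 3.3.** *Let $\bar\mu>0$, and let $\bar\theta$ be a critical point of $F_{\bar\mu}$ whose Hessian has a negative eigenvalue. There are a neighborhood $\mathcal N$ of $(\bar\mu,\bar\theta)$ and a constant $\Lambda_0>1$ such that, for small $\varepsilon$ and all integers $n\ge1$, the following event has probability at most $Ce^{-n}$: the trajectory is regular up to fast time $\Lambda_0n$, and $(\mu,\theta)\in\mathcal N$ for all $\tau\in[n,\Lambda_0n]$.*

*Proof.* Use normal coordinates on each sphere, centered at $\bar\theta$, and take $\mathcal N=\{|\mu-\bar\mu|<\zeta,\ |\theta|<\zeta\}$. By (3.3), trajectories in the event spend $[n,\Lambda_0n]$ in the set
$$\{(\theta,r):\ |\theta|<\zeta,\ \ |r_i-r_j|\le C,\ \ |\mu_k-\bar\mu|<2\zeta\ \text{ for all }i,j,k\}.$$
This set is convex, because the last condition confines $\log a_k+\log b_k$ to an interval. On it $\nabla_\theta F=O(\zeta)$. By Lemma 2.1(ii), both $\partial_r\boldsymbol\mu$ and the first derivatives of $dr/d\tau$ are $O(\varepsilon)$.

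Let $H$ be the Hessian at $\bar\theta$, extended by zero to the $r$ coordinates. The difference $x$ of two trajectories in the event satisfies
$$\frac{dx}{d\tau}=-\bar D(\tau)Hx+O(\zeta+\varepsilon)|x|,$$
where $\bar D$ is diagonal with entries in $[1,C]$.

Let $h$ be the least modulus of a negative eigenvalue of $H$. For $0<\kappa\le h/2$, put $Q(x)=-\langle x,Hx\rangle-\kappa|x|^2$. Where $Q\ge0$, we have $|Hx|^2\ge-h\langle x,Hx\rangle\ge h\kappa|x|^2$. Choosing first $\kappa$ and then $\zeta,\varepsilon$ small, we obtain there
$$\frac{dQ}{d\tau}\ge2|Hx|^2-C\kappa|x||Hx|-C(\zeta+\varepsilon)|x|^2\ge\tfrac12h\kappa|x|^2\ge2cQ.$$

Suppose $x(n)$ is parallel to a fixed eigenvector of $H$ with negative eigenvalue. Then $Q(x(n))\ge h|x(n)|^2/2$. Also $Q\le C$ throughout, because $H$ acts only on the bounded coordinates $\theta$. Hence $|x(n)|\le Ce^{-c(\Lambda_0-1)n}$.

By (3.4) we have $|r(n)|\le Cn$. Fubini's theorem now shows that the states occupied at fast time $n$ by trajectories in the event have volume at most $Cn^{2K}e^{-c(\Lambda_0-1)n}$.

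The divergence of (3.4) is bounded along regular trajectories. Pulling these states back to $\tau=0$ therefore multiplies their volume by at most $e^{Cn}$. The density at $\tau=0$ is bounded by Lemma 2.2. Taking $\Lambda_0$ large completes the proof. ∎

Together, these lemmas show that the gap cannot stay large while the mass grows.

**Lemma 3.4.** *For each $\eta>0$, the probability of the following event tends to $0$ as $\varepsilon\to0$: the trajectory is regular up to the end of some time interval $J$ on which $\mu\ge\eta$, $E(\mu,\theta)\ge\eta$, and $\mu$ increases by at least $\eta$.*

*Proof.* By (3.3), on $J$ the pair $(\mu,\theta)$ lies in the compact set
$$\mathcal K=\{\eta\le\mu\le R_1/K,\ \ E\ge\eta,\ \ \min_k\bar g_k\ge c_0/2\}.$$
By Lemma 3.1(ii), the points of $\mathcal K$ with $\nabla F_\mu(\theta)=0$ are covered by finitely many neighborhoods $\mathcal N_i$ from Lemma 3.3, with a common $\Lambda_0$. By compactness there is $\zeta>0$ such that every point of $\mathcal K$ with $|\nabla F_\mu(\theta)|\le\zeta$ has its $\zeta$-ball inside some $\mathcal N_i$.

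Put $\sigma=\log\rho$ and $\omega=w/|w|$. Since $\mu\ge\eta$, we have $\rho\to\infty$ uniformly on $J$ as $\varepsilon\to0$. Slowness gives
$$\frac{d\log\mu}{d\sigma}=\frac{\rho\phi'(\rho)}{\phi(\rho)}\longrightarrow0.\tag{3.6}$$
Since $\log\mu$ increases by a fixed amount on $J$, the $\sigma$-length of $J$ tends to infinity.

We have $d\omega/d\tau=-\nabla_\omega[L(e^{\rho/2}\omega)]$. By (3.5), the curve $\omega(\sigma)$ satisfies the hypothesis of Lemma 3.2, with $\beta\asymp1$ and
$$f_\varepsilon(\sigma,\omega)=\frac{\rho}{\varepsilon\phi'(\rho)}\,L(e^{\rho/2}\omega),\qquad\rho=e^\sigma.$$
Also $|d\theta|\le C|d\omega|$ by (3.3). Hence, for any fixed $\Lambda$ and small $\varepsilon$, the interval $J$ contains a window $\rho\in[\rho_1,e^\Lambda\rho_1]$ in which $\theta$ moves by less than $\zeta/2$. By (3.6), $\mu$ also moves by less than $\zeta/2$ in this window.

Let $[\tau_1,\tau_2]$ be the window in fast time. Since $\phi'$ decreases, (3.5) gives
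$$\frac c\varepsilon\le\tau_1\le\frac{C\rho_1}{\varepsilon\phi'(\rho_1)},\qquad \tau_2-\tau_1\ge\frac{c(e^\Lambda-1)\rho_1}{\varepsilon\phi'(\rho_1)}.$$
Fix $\Lambda$ so large that $\tau_2\ge2\Lambda_0\tau_1$.

By (3.5), at some time in the window $|\nabla_\theta F|^2\le L(0)/(\tau_2-\tau_1)=O(\varepsilon)$. By (3.3), $|\nabla F_\mu(\theta)|\le\zeta$ at that time. So $(\mu,\theta)$ stays in a single $\mathcal N_i$ throughout the window, and in particular on $[n,\Lambda_0n]$ with $n=\lceil\tau_1\rceil$. By Lemma 3.3, the probability of the event is at most $C\sum_{n\ge c/\varepsilon}e^{-n}$, which tends to $0$. ∎

Near interpolation $G$ tends to zero, so regularity is lost. The final phase is controlled by a different observation: the heaviest neuron is the least mobile one.

**Lemma 3.5.** *There are $\ell_0,C>0$ and $\nu\in(0,1)$, depending only on the data and $K$, with the following property. Let $w(0)\in\Omega$ and $\varepsilon\le1$. Suppose that at time $t_1$ we have $L\le\ell_0$ and $\max_k\mu_k\le R^\star$, and that $\max_kz_k$ exceeds a threshold depending only on $\gamma$ and $\Omega$. Then $w(t)$ converges to a zero of $L$, and*
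$$\max_k\mu_k(t)\le\max_k\mu_k(t_1)+CL(t_1)^{1-\nu}\qquad(t\ge t_1).$$

*Proof.* Let $\bar z(t)$ be the largest value taken by any $z_k$ on $[t_1,t]$. Put $\bar\mu=\varepsilon\gamma(\bar z)$ and $P=\varepsilon^2\bar z\gamma'(\bar z)^2$. By (2.2),
$$-\dot L=\sum_k\Big[\varepsilon^2\gamma'(z_k)^2(a_k^2+b_k^2)(\partial_{\mu_k}F)^2+\frac{|\nabla_{p_k}F|^2}{a_k^2}+\frac{|\nabla_{q_k}F|^2}{b_k^2}\Big].$$

We claim that each coefficient is at least $P$ when $\bar z$ is large. The function $z\gamma'(z)^2=\phi'(\log z)^2/z$ decreases to $0$ on $[z_\gamma,\infty)$. This handles the first coefficient when $z_k\ge z_\gamma$. When $z_k<z_\gamma$, that coefficient is at least $c\varepsilon^2$, because $a_k^2+b_k^2\ge|a_k^2-b_k^2|\ge c$. The other coefficients are at least $1/(2\bar z)$, which exceeds $P$ since $\phi'\to0$.

Writing $\nabla F$ for the gradient in $(\boldsymbol\mu,\theta)$, we obtain
$$-\dot L\ge P|\nabla F|^2,\qquad \dot{\bar\mu}\le3P|\nabla F|\quad\text{almost everywhere}.$$
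The first inequality extends by continuity to $z_k=0$, with any choice of the undefined unit vector.

Apply (Ł) to $F$ on the compact set where all masses lie in $[0,R^\star+1]$. As long as $\bar\mu\le R^\star+1$, we get $\dot{\bar\mu}\le-C\frac d{dt}L^{1-\nu}$. Decrease $\ell_0$ so that $C\ell_0^{1-\nu}<1$. Then this inequality holds for all time, and it gives the stated bound.

Since $\gamma$ is unbounded and the imbalances are conserved, $w$ is bounded. It therefore converges to a critical point. As $P$ stays bounded below, $\nabla F\to0$, and (Ł) gives $L\to0$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $\gamma$ be admissible and slow, and let $K>\min\{d_1,d_2\}$. Fix any measurements and labels as in Section 2.1, and any $\eta>0$. With probability tending to $1$ as $\varepsilon\to0$, the gradient flow for (2.1) converges, its limit $X_\infty^\varepsilon$ satisfies $\ell(X^\varepsilon_\infty)=0$, and for all $t\ge0$,*
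$$\|X(t)\|_*\le R^\star+\eta,\qquad \ell(X(t))\le\ell^\star\big(\|X(t)\|_*\big)+\eta.$$
*In particular, the distance from $X_\infty^\varepsilon$ to the set of minimum nuclear norm interpolants tends to $0$ in probability.*

*Proof.* Fix $\lambda$ as in Lemma 2.2. It suffices to work on one set $\Omega$, since its probability can be taken arbitrarily close to $1$. We choose constants in the following order.

1. Choose $0<\ell_1\le\min\{\ell_0,\eta\}$ with $KC\ell_1^{1-\nu}\le\eta$, using the constants of Lemma 3.5. Choose $R_1\in(0,R^\star)$ with $\ell^\star(R_1)\le\ell_1/3$.
2. Choose $0<\mu_0<R_1/K$ so that $\|X\|_*\le K\mu_0$ implies both $\|G-G_0\|_{\rm op}\le\zeta_0$ and $\ell(X)\le\ell^\star(\|X\|_*)+\eta$.
3. Put $c_0=\frac14\min\{\lambda,\ell^\star(R_1)/R^\star\}$.
4. By Lemma 3.1(i), choose $0<\eta_1\le\ell_1/3$ so that $E\le\eta_1$ and $\mu_0\le\mu\le R_1/K$ imply $\min_k\bar g_k\ge3c_0$.

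Up to time $t_0$, both $X$ and $\mu$ are $O(\varepsilon)$. After $t_0$, Lemma 2.2(ii) gives $g_k\ge\lambda/2\ge2c_0$ until $\mu$ reaches $\mu_0$. Let $t_1$ be the last time up to which the trajectory is regular. It is finite, since otherwise (2.3) would give $\mu\to\infty$.

On $[t_0,t_1]$, the mass $\mu$ increases and $E=L-\ell^\star(K\mu)+O(\varepsilon)$. Since $L$ decreases and $\ell^\star$ is Lipschitz,
$$E(t)\le E(t')+C\big(\mu(t)-\mu(t')\big)+O(\varepsilon)\qquad(t_0\le t'\le t\le t_1).$$

Apply Lemma 3.4 with a small parameter $\eta_2\le\mu_0/2$, and discard its exceptional event. Then every $t\le t_1$ with $\mu(t)\ge\mu_0$ is preceded by a time $t'$ with $\mu(t)-\mu(t')\le\eta_2$ and $E(t')<\eta_2$. For $\eta_2$ and $\varepsilon$ small, it follows that $E(t)\le\eta_1$. Hence $g_k(t)\ge3c_0-O(\varepsilon)\ge2c_0$.

So regularity cannot end through the condition on $g_k$, and we must have $K\mu(t_1)=R_1$. This gives
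$$L(t_1)\le\ell^\star(R_1)+\eta_1+O(\varepsilon)\le\ell_1.$$
Since $\|X\|_*\le K\mu$ and $\ell^\star$ is non-increasing, both asserted inequalities hold up to $t_1$.

Finally, $\max_kz_k(t_1)\to\infty$ as $\varepsilon\to0$, so Lemma 3.5 applies. It gives convergence to zero loss, with $\|X(t)\|_*\le R_1+\eta$ and $L(t)\le\eta$ for $t\ge t_1$. The last assertion follows by compactness. ∎

**Remark 3.1.** Every exact recovery theorem for nuclear norm minimization now applies to this SNN. Whenever the convex program has the unique solution $X^\star$, we get $X_\infty^\varepsilon\to X^\star$ in probability. This covers recovery from $O(\operatorname{rank}(X^\star)(d_1+d_2))$ Gaussian measurements [27] and incoherent matrix completion [28]. The second inequality of the theorem shows that stopping at any time gives an approximate solution of nuclear norm constrained least squares.

## 4 Analysis for Faster Activations

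We now show that for any faster activation the delay can outlast training. For $\xi,\kappa,M>0$, consider the loss
$$\ell(X)=\tfrac12(1-X_{11})^2+\tfrac12\kappa^2\varrho^2,\qquad \varrho=X_{12}+MX_{23}-\xi X_{11},\tag{4.1}$$
which comes from two measurements. The only non-zero entries of $G$ are
$$G_{11}=1-X_{11}+\kappa^2\xi\varrho,\qquad G_{12}=-\kappa^2\varrho,\qquad G_{23}=MG_{12}.$$
In particular $G_0=e_1e_1^\top$.

The interpolant $e_1e_1^\top+(\xi/M)e_2e_3^\top$ shows that $R^\star\le1+\xi/M$. An interpolant with $X_{23}=o(1)$ has nuclear norm at least $\sqrt{1+\xi^2}-o(1)$, as its first row shows. It therefore suffices to prove that $X_{23}$ is never learned.

**Theorem 4.1.** *Let $\gamma$ be admissible, unbounded and not slow. Let $d_2\ge3$ and $K\ge1$. There are an instance (4.1) and $c_1>0$ such that, with probability tending to $1$ as $\varepsilon\to0$, the flow converges to an interpolant with $\|X_\infty^\varepsilon\|_*\ge R^\star+c_1$.*

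*Proof.* Take $M=4/\xi$ with $\xi<1$, so that $R^\star\le1+\xi^2/4<\sqrt{1+\xi^2}$. In this proof, $c$ and $C$ depend only on $\gamma$ and $K$. We choose $\xi$ small, then $\kappa$ small, then $\Omega$ from Lemma 2.2 with $\lambda=1-\xi^4$, and finally $\varepsilon$ small.

Put
$$h_k=\mu_k/z_k,\qquad Y_k=\max\{|p_k-p_{k1}e_1|,\ |q_{k3}|\},$$
so that $|X_{23}|\le\sum_k\mu_kY_k^2$. For large neurons, (2.2) gives, almost everywhere,
$$\dot Y_k\le\tilde h_k(|G_{23}|-g_k)Y_k,\qquad \frac d{dt}\log\mu_k=\frac{a_k^2+b_k^2}{z_k}\,\chi(z_k)^2h_kg_k,\tag{4.2}$$
where $\tilde h_k\in[h_k/2,2h_k]$.

*Step 1: contraction.* Let $t_1$ be the first time at which $X_{11}=1-\kappa\xi$. Suppose $t_0\le t\le t_1$ and $p_{k1}q_{k1}\ge1-\xi^4$ for all $k$. Then $\sum_k\mu_k\le1+\xi$, and all other coordinates of $p_k,q_k$ have modulus at most $\sqrt2\xi^2$. Hence
$$|\varrho|\le2\xi,\qquad G_{11}\ge\kappa\xi/2,\qquad \|G/G_{11}-G_0\|_{\rm op}\le8M\kappa.$$
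Choose $\kappa$ with $8M\kappa<\min\{\zeta_0,1/8\}$. By Lemma 2.2(ii), condition (2.4) persists until $t_1$. On this interval $g_k/G_{11}\in[3/4,9/8]$ and $|G_{23}|\le g_k/2$. By (2.3), $t_1$ is finite. Moreover,
$$L(t_1)\le3\kappa^2\xi^2.$$

Some neuron $j$ has $\mu_j(t_1)\ge1/(2K)$, so $z_j(t_1)\to\infty$ as $\varepsilon\to0$. By (2.3), the growth rates of the $s(z_k)$ differ by a factor of at most $9/4$. Therefore every $z_k(t_1)$ tends to infinity, and
$$s(z_k(t_1))\le3s(z_l(t_1))\quad\text{for all }k,l.\tag{4.3}$$
Write $\chi_k=\chi(z_k(t_1))$. From (4.2),
$$-\log Y_k(t_1)\ge\frac14\int_{t_0}^{t_1}h_kg_k\,dt\ge\frac1{12}\int_{t_0}^{t_1}\chi(z_k)^{-2}\,d\log\mu_k.$$
The right side tends to infinity because $\chi\le1$. Restricting it to the last doubling of $\mu_k$ and using Lemma 2.1(iii), we also get
$$\log Y_k(t_1)\le-c\chi_k^{-2}.\tag{4.4}$$

*Step 2: the remaining motion is short.* Let $t_2\le\infty$ be the first later time at which some $Y_k$ reaches $1/2$ or some $\mu_k/\mu_k(t_1)$ leaves $(1/2,2)$. On $[t_1,t_2)$ all neurons are large, $|p_{k1}|\ge1/2$, and $\chi(z_k)\asymp\chi_k$. Put
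$$N=(G_{11}^2+G_{12}^2)^{1/2},\qquad P_k=|G^\top p_k|,\qquad n_k=|G^\top p_k-g_kq_k|.$$
Then $P_k^2=g_k^2+n_k^2$. Since $2L=(G_{11}+\xi G_{12})^2+G_{12}^2/\kappa^2$, we have $P_k\ge N/2\ge c\kappa\sqrt L$. By (2.2),
$$-\dot L\ge|\nabla_{v_k}L|^2=\frac{\mu_k^2}{b_k^2}\big(\chi(z_k)^2g_k^2+n_k^2\big)\ge c\,\mu_kh_kP_k\big(\chi_k^2P_k+\chi_kn_k\big).\tag{4.5}$$
Dividing by $P_k$ and integrating, we find
$$\int_{t_1}^{t_2}\mu_kh_k\big(\chi_k^2P_k+\chi_kn_k\big)\,dt\le\frac{C\sqrt{L(t_1)}}\kappa\le C\xi.\tag{4.6}$$
By (4.2), each mass changes by at most $C\xi$ on $[t_1,t_2)$.

*Step 3: the case $\lim\chi=0$.* By (4.3) and Lemma 2.1(i), the $z_k(t_1)$ are comparable. Since $\chi\to0$, the ratios of the masses at $t_1$ tend to $1$. So for small $\xi$, on $[t_1,t_2)$ we have $\mu_k\ge1/(4K)$ and $\mu_k/\mu_k(t_1)\in[3/4,3/2]$.

Also $\sum_k\mu_k\le1+C\xi$, while $\sum_k\mu_kp_{k1}q_{k1}=X_{11}\ge1-\sqrt{2L}\ge1-C\xi$. Subtracting gives $1-|q_{k1}|\le C\xi$, and so $|q_{k2}|\le C\sqrt\xi$.

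The second coordinate of $G^\top p_k$ is $p_{k1}G_{12}$. Thus $|G_{12}|\le C(\sqrt\xi P_k+n_k)$. Using (4.6) and $M=4/\xi$, we obtain
$$\int_{t_1}^{t_2}h_k\big(|G_{23}|+|g_k|\big)\,dt\le C\sqrt\xi\,\chi_k^{-2}+C\chi_k^{-1}.$$
For small $\xi$, the contraction (4.4) dominates this growth, since $\chi_k\to0$. Hence $\sup_{[t_1,t_2)}Y_k\to0$ as $\varepsilon\to0$.

*Step 4: the case $\lim\chi>0$.* Now $h_k\asymp\varepsilon\gamma'(z_k)$, so the $h_k(t_1)$ are comparable by (4.3) and Lemma 2.1(i). On $[t_1,t_2)$ each $z_k$, and hence each $h_k$, changes by a bounded factor. Applying (4.6) to neuron $j$ therefore gives $\int_{t_1}^{t_2}h_kN\,dt\le C\xi$ for every $k$.

Since $|G_{23}|+|g_k|\le CMN$, each $Y_k$ grows by at most a bounded factor. Again $\sup_{[t_1,t_2)}Y_k\to0$. It follows that $|g_k|\le N+MNY_k^2\le2N$, so $|\log(\mu_k/\mu_k(t_1))|\le C\xi$.

In both cases the bounds defining $t_2$ are never reached, so $t_2=\infty$. The trajectory is bounded and converges, and (4.5) shows that its limit has zero loss. The limit has $X_{23}=o(1)$, which proves the theorem. ∎

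A bounded activation gives $X=O(\varepsilon)$ and cannot fit non-zero labels for small $\varepsilon$. Theorems 3.1 and 4.1 therefore give a complete criterion.

**Corollary 4.1.** *Let $\gamma$ be admissible, $d_2\ge3$ and $K>d_1$. The following are equivalent.*

*(i) For every instance, the flow for (2.1) converges with probability tending to $1$ as $\varepsilon\to0$, and the distance from its limit to the set of minimum nuclear norm interpolants tends to $0$ in probability.*

*(ii) The activation $\gamma$ is slow.*

## 5 Connections to the Fully Trained SNN

In [1], all parameters of $X=\sum_k\alpha_k\Gamma(U_kV_k^\top)$ follow gradient flow. The initialization is $\alpha_k=1$, $V_k=0$, and $U_k$ equal to $\varepsilon$ times a matrix with orthonormal rows. We first show that no activation extends [1, Theorem 3.3] to arbitrary measurements with this initialization.

**Proposition 5.1.** *Let $\gamma$ satisfy (A1). Take the $2\times3$ instance (4.1) with $\kappa=1$ and $M=\xi$, so that $R^\star\le2$. For any fixed $\xi$ and $K$, and small $\varepsilon$, the flow of [1] converges to an interpolant whose nuclear norm tends to $\sqrt{1+\xi^2}$ as $\varepsilon\to0$.*

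*Proof.* Rotating the hidden coordinates and dropping zero columns, we may assume $U_k(0)=\varepsilon I_2$. All neurons then stay equal. The loss is unchanged when both the second row and the third column of $X$ change sign. By uniqueness of the flow, $U=\operatorname{diag}(a,a')$, and $V$ has columns $(v,0)$ and $(0,0,b')$ with $v\in\mathbb R^2$.

Put $z=a|v|$ and $z'=a'b'$. Then
$$(X_{11},X_{12})=K\alpha\gamma(z)\,v/|v|,\qquad X_{23}=K\alpha\gamma(z').$$
Differentiation gives the same conservation laws as in [1, Lemma 3.2]:
$$a^2-|v|^2=\varepsilon^2,\qquad \alpha^2=1+W_\varepsilon(z)+W_\varepsilon(z'),\qquad W_\varepsilon(z)=\int_0^z\frac{2\gamma(x)\,dx}{\gamma'(x)\sqrt{\varepsilon^4+4x^2}}.$$
The proof of that lemma shows that $W_1\le W_\varepsilon\le W_0<\infty$ for $\varepsilon\le1$, and that $\gamma(z)\sqrt{1+W_1(z)}\to\infty$.

Stop the flow if $|(a',b')|$ reaches $\sqrt\varepsilon$. Before then, $z\ge1$ implies $|X_{23}|\le C\varepsilon|(X_{11},X_{12})|$, so the decreasing loss bounds $\alpha\gamma(z)$. Hence all parameters are bounded, uniformly in $\varepsilon$.

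Fix a small $a_0$. While $a\le a_0$, we have $G=e_1e_1^\top+O(a^2+\varepsilon)$ and
$$\dot a=v_1+O(a^3+\varepsilon a),\qquad \dot v_1=a+O(a^3+\varepsilon a).$$
So $v_1\ge\max\{0,(a-\varepsilon)/4\}$, and $a+v_1\asymp a$ grows exponentially at rate at least $1/2$. In this phase $\int|G_{23}|\,dt\le C\int(a^2+\varepsilon)\,dt\le C$. At its end $L\le\frac12-c$.

Afterwards $X_{11}\ge c$, so $z\ge c$ and $|\nabla_vL|\ge c|(G_{11},G_{12})|\ge c\sqrt L$. The loss decays exponentially, and again $\int|G_{23}|\,dt\le C$.

Finally, $|(\dot a',\dot b')|\le C|G_{23}||(a',b')|$, so $(a',b')=O(\varepsilon)$. The flow is therefore never stopped, and it converges to an interpolant with $X_{23}=O(\varepsilon^2)$. ∎

A different initialization does give nuclear norm minimization in the fully trained model. The same argument covers discrete time.

**Proposition 5.2.** *Fix $\varepsilon$ and an initial point $w(0)$ from which the flow for (2.1) converges to zero loss, with limiting matrix $X_\infty^\varepsilon$. For small $\delta>0$, each of the following converges to an interpolant, and that interpolant tends to $X_\infty^\varepsilon$ as $\delta\to0$.*

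*(i) Gradient flow on all of $(\alpha_k,U_k,V_k)$, with the admissible activation $\delta\gamma(z/\delta)$, started from*
$$\alpha_k=\varepsilon/\delta,\qquad U_k=\sqrt\delta\,u_k(0)e_1^\top,\qquad V_k=\sqrt\delta\,v_k(0)e_1^\top.$$

*(ii) Gradient descent on (2.1) with step size $\delta$, started from $w(0)$.*

*Proof.* (i) Columns that vanish in both $U_k$ and $V_k$ stay zero, by [1, Lemma 2.1]. Write $U_k=\sqrt\delta u_ke_1^\top$, $V_k=\sqrt\delta v_ke_1^\top$ and $\beta_k=\delta\alpha_k$. Then $X=\sum_k\beta_k\Gamma(u_kv_k^\top)$. After rescaling time,
$$\dot w=-\nabla_wL,\qquad \dot\beta=-\delta^3\nabla_\beta L,\qquad \beta_k(0)=\varepsilon.$$
On bounded time intervals, this converges to the flow for (2.1) as $\delta\to0$.

We have $\langle\nabla_{u_k}L,u_k\rangle=\beta_k\chi(z_k)\partial_{\beta_k}L$, where $\chi(0)=1$. Thus $|\nabla_\beta L|\le C|\nabla_wL|$ in a ball around the limit point, with constants that may now depend on $\varepsilon$ and $w(0)$. By (Ł), $|\nabla_wL|\ge cL^\nu$ in a possibly smaller ball. There the speed is at most $-C\frac d{dt}L^{1-\nu}$, uniformly in $\delta\le1$.

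A trajectory that comes close enough to the center of this ball therefore stays inside it, travels an arbitrarily short further distance, and converges to a zero of $L$. Together with convergence on bounded time intervals, this proves (i).

(ii) The same argument applies, as in [23]. In the ball, the descent inequality $L(w_{n+1})\le L(w_n)-\frac\delta2|\nabla L(w_n)|^2$ and (Ł) give
$$|w_{n+1}-w_n|\le C\big(L(w_n)^{1-\nu}-L(w_{n+1})^{1-\nu}\big).$$
This replaces the bound on the speed. ∎

## 6 Summary of contributions and future directions

We determined which admissible activations give nuclear norm minimization for all measurements, for rank-one spectral neurons at vanishing output scale. They are exactly the unbounded activations that grow more slowly than every power of the logarithm. With such an activation, plain gradient flow has the property conjectured in [5] for matrix factorization, and it also traces the regularization path. For the non-commuting question of [1], the answer is negative with the original initialization. It is positive with a rescaled slow activation and a rank-one initialization.

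These results identify the selected solution and do not give an efficient algorithm. For $\operatorname{arcsinh}\circ\operatorname{arcsinh}$, the weights reach size $\exp(\exp(c/\varepsilon))$, and our proof gives no explicit bound on how small $\varepsilon$ must be. Theorem 4.1 shows that very large weights are unavoidable in this regime if every instance is to be covered.

The counterexample relies on a block structure, so a faster activation such as $\operatorname{arcsinh}$ might still succeed for generic measurements. It also remains to treat neurons of higher rank, outer weights that move appreciably during training, and deep SNNs.
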